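# Persistence of Excitation in Inverse Linear–Quadratic Differential Games with Multiplicative Noise: A Sharp Golden-Ratio Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse methods for linear–quadratic (LQ) differential games assume that the observed equilibrium trajectories are persistently exciting. This paper determines how much excitation the game's own multiplicative noise can supply. We consider $n$ states, bounded coefficients, a fixed horizon, a scalar Wiener process, and $D$ demonstrations from one initial state. For $D\le n^{1-\epsilon}$, the best smallest eigenvalue of the data matrix that can be achieved with high probability is

$$\exp\Big(-(1+o(1))\frac{\log^2(n/D)}{2\log\varphi}\Big),\qquad \varphi=\frac{1+\sqrt5}{2}.$$

No game does better, and an explicit Nash equilibrium attains this level. Without noise, the level is at most $\exp(-(2+o(1))n\log n)$. No number of demonstrations makes it polynomial in $n$. For the extremal game, the square root of the level is the threshold of worst-case measurement error for recovering the equilibrium, to leading order in the exponent.

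*Keywords:* Inverse Stochastic Differential Games; Persistence of Excitation; Multiplicative Noise; Iterated Integrals.

## 1. Introduction

Inverse differential games infer the objectives of interacting players from their behavior. In the infinite-horizon LQ case, the feedback gains are estimated first, and the compatible costs are then computed from the Riccati equations. Inga et al. [2] described these costs for deterministic games. Günther et al. [1] did so for games with state- and control-dependent noise.

The first step requires the empirical second-moment matrix of the state to be bounded below by $\alpha I$ [1, Assumption 4]. The setting of [1] is unusual in that nothing is done to ensure this. All demonstrations start from the same state, the players add no probing signal, and there is no additive noise. A single scalar Wiener process is the only source of variation. We ask how large $\alpha$ can be under these conditions.

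In system identification, Xing et al. [3] treat multiplicative noise by injecting inputs, and Tsiamis and Pappas [4] relate the hardness of learning under additive noise to the controllability index. Singular value decay is known for deterministic Gramians [5] and for classes of generalized Lyapunov equations [6]. The latter describe expected Gramians. A few sample paths turn out to obey a different law from their expectation.

In stochastic analysis, Bourdon, Jourdain and Andrès [7] study the linear independence of time-augmented iterated integrals. Norris' lemma [8] and the Wiener polynomial estimates of Hairer and Mattingly [9] quantify nondegeneracy along one path, but for a fixed degree. Here the degree grows with $n$, and the dependence on it is the quantity of interest. We know of no earlier result that gives the order of this dependence, or its constant, for pathwise data.

In the setting described in the abstract, the contributions are as follows:

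- An upper bound on the excitation of every game, for every number of demonstrations.
- An equilibrium that attains the leading constant for $D\le n^{1-\epsilon}$ and for $D\ge n^6$. We also give a reachability condition, satisfied by random orthogonal closed loops, under which the order $\log^2 n$ is attained for $D\le n^{1-\epsilon}$.
- Matching worst-case bounds on the measurement accuracy needed to recover the extremal equilibrium, for $D\le n^{1-\epsilon}$.

The upper bound combines Itô–Taylor expansions [11] with grids that depend on the iteration level, a device also used in multilevel Picard schemes [12]. The lower bound applies the block small-ball method of [10] inside an induction of Norris type. The sharp constant comes from choosing a separate time scale at each stage of the induction.

## 2. Problem Formulation

Let $\omega$ be a scalar standard Wiener process. Players $i=1,\dots,N$ control

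$$dx=\Big(Ax+\sum_jB_ju_j\Big)dt+\Big(Cx+\sum_jD_ju_j\Big)d\omega,\qquad x(0)=x_0\in\mathbb R^n,$$

through $u_i=-K_ix$. The closed loop is

$$dx=Fx\,dt+Gx\,d\omega,\qquad F=A-\sum_jB_jK_j,\quad G=C-\sum_jD_jK_j. \tag{1}$$

Player $i$ minimizes $J_i=\mathbb E\int_0^\infty(x^\top Q_ix+\sum_ju_j^\top R_{ij}u_j)\,dt$. The costs are *admissible* if $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$.

A mean-square stabilizing profile $K$ is a *Nash equilibrium* if no unilateral stabilizing change of gain lowers the deviating player's cost from any initial state. By [1, Lemma 2], this holds if and only if there are $P_i\succ0$ with

$$P_iF+F^\top P_i+G^\top P_iG+Q_i+\sum_jK_j^\top R_{ij}K_j=0,\qquad R_{ii}K_i=B_i^\top P_i+D_i^\top P_iG. \tag{2}$$

In that case $J_i=x_0^\top P_ix_0$. The *solution set* $\Theta(K)$ consists of all admissible costs for which $K$ is an equilibrium.

**Assumption 1.** The data are $D$ solutions $x^{(d)}$ of (1) on $[0,1]$, together with their controls. They start from the same unit vector $x_0$ and are driven by independent Wiener processes. For a fixed $\kappa\ge4$, the quantities $\|F\|$, $\|G\|^2$, $\|B_i\|$, $\|D_i\|$ and $\|K_i\|$ are at most $\kappa$.

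Any fixed horizon reduces to $[0,1]$ by rescaling time. Let $\mu$ be the uniform probability measure on the pairs $(d,t)\in\{1,\dots,D\}\times[0,1]$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The data matrix of [1] and its *excitation level* are

$$\overline X=\int xx^\top d\mu,\qquad \lambda=\lambda_{\min}(\overline X)=\min_{\|v\|=1}\|v^\top x\|_\mu^2 .$$

We use the pathwise solution of (1) given by [13]:

$$x=e^{G\omega}z,\qquad \dot z=e^{-G\omega}\big(F-\tfrac12G^2\big)e^{G\omega}z. \tag{3}$$

It is defined for all gains simultaneously and is continuous in the gains and in the path.

**Remark 1.** Suppose that $G=0$, or that all Wiener paths vanish. Then $x=e^{tF_0}x_0$ with $\|F_0\|\le2\kappa$. A unit vector $v$ orthogonal to $x_0,\dots,F_0^{n-2}x_0$ satisfies $|v^\top x|\le e^{2\kappa}(2\kappa)^{n-1}/(n-1)!$. Hence $\lambda\le\exp(-2n\log n+O(n))$.

The zero path lies in the support of Wiener measure. By continuity, every deterministic $\alpha$ with $\lambda\ge\alpha$ almost surely obeys the same bound. Any benefit from noise must therefore be stated in probability.

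Throughout, we write

$$y=\max\{\log(n/D),0\},\qquad \Lambda=\log n\,\log\log n .$$

The constants $\kappa_1,\kappa_2$ and those in $O(\cdot)$ depend only on $\kappa$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $D$, $N$ and the game.

**Problem 1.** Under Assumption 1, determine the largest excitation level that a Nash equilibrium can achieve w.h.p., and the measurement accuracy needed to recover the equilibrium.

## 3. Excitation by Multiplicative Noise

We solve Problem 1 in five steps. We first show that the demonstrations stay close to a subspace of small dimension. Next, we bound combinations of iterated integrals from below, and we realize the relevant closed loops as equilibria. These results give the optimal excitation level, which we finally translate into measurement accuracy.

Consider words $w$ in the letters $0$ and $1$, which stand for $dt$ and $d\omega$. The *weight* $|w|$ counts each $0$ twice and each $1$ once. Let $\mathcal W_L$ be the set of words of weight at most $L$, and let $n_L$ be its size. Since $n_L=1+n_{L-1}+n_{L-2}$,

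$$\varphi^L\le n_L\le\varphi^{L+2}.$$

This count is the source of the golden ratio. Define $I_\emptyset=1$, $\Pi_\emptyset=I$, and

$$I_{w0}(s,t)=\int_s^tI_w(s,r)\,dr,\qquad I_{w1}(s,t)=\int_s^tI_w(s,r)\,d\omega(r),\qquad \Pi_{w0}=F\Pi_w,\qquad \Pi_{w1}=G\Pi_w .$$

We abbreviate $I_w(t)=I_w(0,t)$ and omit the index $d$ when no confusion arises.

### 3.1 Low-Dimensional Approximation of the Demonstrations

We use the following fact twice. If an adapted, piecewise continuous process takes values in a random subspace, then so does its Itô integral, even if the subspace depends on the future. Indeed, the Riemann sums lie in the subspace, and a subsequence of them converges uniformly almost surely.

**Lemma 1.** *Let Assumption 1 hold, and let $\ell\ge0$ and $t\le1$.*

*(a) There are a random subspace $V_\ell$ with $\dim V_\ell\le2D\ell\varphi^\ell$ and adapted, piecewise continuous processes $r_\ell^{(d)}$ such that almost surely $x^{(d)}(t)-r_\ell^{(d)}(t)\in V_\ell$ for all $d$ and $t$. They satisfy*

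$$\varepsilon_\ell^2:=\sup_{t\le1}\mathbb E\|r_\ell(t)\|^2\le\kappa_1(4\kappa)^\ell\varphi^{-\ell^2/2}.$$

*(b) The remainder $r_\ell^\circ=x-\sum_{|w|<\ell}I_w\Pi_wx_0$ satisfies $\mathbb E\|r^\circ_\ell(t)\|^2\le\kappa_1(4\kappa t)^\ell/\ell!$.*

**Proof.** (a) Itô's formula gives $\mathbb E\|x(t)\|^2\le e^{3\kappa}$. Put $r_{-1}=r_0=x$ and $V_{-1}=V_0=\{0\}$. At level $\ell\ge1$, divide $[0,1]$ into $M_\ell=\lceil\varphi^\ell\rceil$ equal intervals. Let $\underline t$ be the left endpoint of the interval containing $t$, and define

$$r_\ell(t)=\int_{\underline t}^tFr_{\ell-2}\,ds+\int_{\underline t}^tGr_{\ell-1}\,d\omega, \tag{4}$$

$$V_\ell=\operatorname{span}\{x^{(d)}(j/M_\ell):d\le D,\ 0\le j<M_\ell\}+FV_{\ell-2}+GV_{\ell-1}.$$

By induction and the fact above,

$$x(t)-r_\ell(t)=x(\underline t)+\int_{\underline t}^tF(x-r_{\ell-2})\,ds+\int_{\underline t}^tG(x-r_{\ell-1})\,d\omega\in V_\ell .$$

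We have $\dim V_\ell\le2D\varphi^\ell+\dim V_{\ell-1}+\dim V_{\ell-2}$. Together with $\varphi^2=\varphi+1$, this gives the dimension bound.

Set $a_\ell=\sqrt\kappa\,\varphi^{-\ell/2}$. For $\ell\ge2$, the Itô isometry applied to (4) yields

$$\varepsilon_\ell\le a_\ell^2\varepsilon_{\ell-2}+a_\ell\varepsilon_{\ell-1}\le a_\ell a_{\ell-1}\varepsilon_{\ell-2}+a_\ell\varepsilon_{\ell-1}.$$

Hence $\varepsilon_\ell\le\sqrt{\kappa_1}\,2^\ell a_1\cdots a_\ell$, where $\kappa_1$ is chosen to cover $\ell=0,1$.

(b) The remainders satisfy (4) with $\underline t=0$. The cases $\ell=0,1$ hold after enlarging $\kappa_1$. For $\ell\ge2$, we use

$$\frac1{(\ell-2)!}\Big(\int_0^ts^{(\ell-2)/2}ds\Big)^2\le\frac{4t^\ell}{\ell!}. \tag{5}$$

By induction, $\mathbb E\|r_\ell^\circ(t)\|^2$ is at most $\kappa_1\big[8\kappa^2(4\kappa)^{\ell-2}+2\kappa(4\kappa)^{\ell-1}\big]t^\ell/\ell!$, which is the claim. ∎

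### 3.2 Small-Ball Estimates for Iterated Integrals

For $c\in\mathbb R^{\mathcal W_L}$, put $f_c=\sum_wc_wI_w$. For a word $z$, define $c^z$ by $(c^z)_u=c_{uz}$, where coefficients outside $\mathcal W_L$ are zero. Chen's identity, which follows by induction on the word, gives

$$f_c(t+\tau)=\sum_zf_{c^z}(t)\,I_z(t,t+\tau). \tag{6}$$

Induction with (5) gives $\mathbb EI_w(t)^2\le(2t)^{|w|}/|w|!$. Thus $\Sigma(t)=\sum_w|I_w(t)|$, summed over all words, has a bounded second moment on $[0,1]$. The event

$$\mathcal E=\{\|\Sigma\|_\mu^2\le L\}$$

therefore has probability $1-O(1/L)$.

We use four classical inequalities. Let $q$ be a real polynomial of degree at most $L$, with $\|q\|=\max_{[0,1]}|q|$. Let $Y\ne0$ belong to the sum of the Wiener chaoses of order at most $L$.

- **Bernstein** [14]: every coefficient of $q$ has modulus at most $6^L\|q\|$.
- **Remez** [14]: the set $\{t\in[0,1]:|q(t)|<\epsilon\|q\|\}$ has measure at most $4\epsilon^{1/L}$.
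- **Carbery–Wright** [15, Theorem 8]: $\mathbb P(|Y|<\epsilon\|Y\|_2)\le C_0L\epsilon^{1/L}$ for an absolute constant $C_0$. The statement for finitely many Gaussian variables extends to $Y$ by $L^2$ approximation.
- **Hypercontractivity** [16]: $\mathbb EY^4\le9^L(\mathbb EY^2)^2$.

**Lemma 2.** *For $c\in\mathbb R^{\mathcal W_L}$, the function $q_c(t)=\mathbb Ef_c(t)^2$ is a polynomial of degree at most $L$, and $\|q_c\|\ge\|c\|_2^2/(72^LL!)$.*

**Proof.** Let $Y_k=\sum_{|w|=k}c_wI_w(1)$. For $w=0^{a_0}1\,0^{a_1}\cdots1\,0^{a_j}$, the variable $I_w(1)$ is the $j$-fold Itô integral of $\prod_{i=0}^j\Delta_i^{a_i}/a_i!$. Here $\Delta_0,\dots,\Delta_j$ are the gaps between $0<t_1<\dots<t_j<1$. Integrals with different $j$ are orthogonal.

For fixed $k$ and $j$, the combined kernel $g(\Delta)$ is homogeneous of degree $(k-j)/2$. Integrating out $\sum_i\Delta_i$ gives

$$k!\int_{0<t_1<\dots<t_j<1}g^2\,dt=\int_{\mathbb R_+^{j+1}}g^2e^{-\sum_i\Delta_i}\,d\Delta .$$

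The products of Laguerre polynomials are orthonormal for the weight on the right. The product with indices $(a_0,\dots,a_j)$ of total degree $(k-j)/2$ has inner product $\pm c_w$ with $g$. Bessel's inequality, summed over $j$, gives

$$\mathbb EY_k^2\ge\frac1{k!}\sum_{|w|=k}c_w^2 .$$

By Brownian scaling, $q_c(\sigma^2)=\|\sum_k\sigma^kY_k\|_2^2$. Terms with indices of opposite parity are orthogonal, so $q_c$ is a polynomial of degree at most $L$.

Bernstein's inequality for $\sigma\mapsto\mathbb E[Y_k\sum_l\sigma^lY_l]$ yields $\|Y_k\|_2^2\le36^L\|q_c\|$. Sum over $k$ and use $L+1\le2^L$. ∎

In the next two lemmas, $L$ exceeds an absolute constant and $\delta=1/(12L)$.

**Lemma 3.** *Let $c\in\mathbb R^{\mathcal W_L}$, let $M\ge12L$ be an integer, and put $H_c(t)=\max_zM^{-|z|/2}|f_{c^z}(t)|$. With probability at least $1-e^{-\delta DM}$,*

$$\mu\{|f_c|<L^{-4L}\gamma\}\le\mu\{H_c<\gamma\}+4\delta\qquad\text{for all }\gamma>0 .$$

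**Proof.** Let $\tau$ be uniform on $[0,1]$ and independent of $\omega$. Apply Remez with $\epsilon=(\delta/8)^L$ to $q_c$, and then Carbery–Wright with $\epsilon=(\delta/(2C_0L))^L$. With Lemma 2, this gives, for every coefficient vector and large $L$,

$$\mathbb P\big(|f_c(\tau)|<L^{-4L}\|c\|_\infty\big)\le\delta . \tag{7}$$

Put $h=1/M$ and

$$Z(t)=\frac1h\int_0^h\mathbf 1\{|f_c(t+\tau)|<L^{-4L}H_c(t)\}\,d\tau\in[0,1].$$

This variable is measurable with respect to $\mathcal F_{t+h}$, where $\mathcal F$ is the Wiener filtration. By (6), Brownian scaling and (7), we have $\mathbb E[Z(t)\mid\mathcal F_t]\le\delta$. Hence $\mathbb E[e^{Z(t)}\mid\mathcal F_t]\le e^{2\delta}$. For each offset $s\in[0,h)$, successive conditioning gives

$$\mathbb E\exp\sum_{d\le D}\sum_{j<M}Z^{(d)}(s+jh)\le e^{2\delta DM}.$$

Averaging over $s$ with Jensen's inequality gives $\mathbb E\exp(DM\int Z\,d\mu)\le e^{2\delta DM}$. Thus $\int Z\,d\mu\le3\delta$ with the stated probability.

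Wherever $H_c(t)\ge\gamma$, the fraction of $[t,t+h]$ on which $|f_c|<L^{-4L}\gamma$ is at most $Z(t)$. Integrate over $(d,t)$. This counts every time in $[h,1]$ with full weight, and the remaining interval has length $h\le\delta$. ∎

Call a subspace $\mathcal S$ of coefficient vectors *$(\gamma,\beta)$-excited* if

$$\mu\{|f_c|<\gamma\|c\|_\infty\}\le\beta\qquad\text{for all }c\in\mathcal S .$$

If $\beta\le1/2$, this implies $\|f_c\|_\mu^2\ge\gamma^2\|c\|_\infty^2/2$. The space $\mathbb R^{\mathcal W_0}$ of constants is $(1,0)$-excited.

**Lemma 4.** *Let $0\le k<\ell\le L$ and $s=\ell-k$. Let $\mathcal S\subset\mathbb R^{\mathcal W_\ell}$ be a fixed nonzero subspace, and set*

$$M=\lceil L^5\max\{1,\dim\mathcal S/D\}\rceil,\qquad \gamma'=L^{-7L}M^{-(s+1)/2}\gamma,$$

*where $\gamma\le1$ and $\gamma'\ge L^2e^{-L^3}$. On $\mathcal E$, outside an event of probability at most $e^{-L^3}$, the following holds. If $\mathbb R^{\mathcal W_k}$ is $(\gamma,\beta)$-excited, then $\mathcal S$ is $(\gamma',\beta+6\delta)$-excited.*

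**Proof.** The set $\{c\in\mathcal S:\|c\|_\infty=1\}$ has an $e^{-L^3}$-net in the maximum norm with at most $\exp(2L^3\dim\mathcal S)$ points. Since $\delta DM\ge L^4\dim\mathcal S/12$, the conclusion of Lemma 3 holds at all net points outside an event of probability $e^{-L^3}$. On $\mathcal E$, Chebyshev's inequality gives $\mu\{\Sigma>L^2/2\}\le\delta$.

Fix a net point $c$, and choose $w$ to maximize $|c_w|L^{2\min\{|w|,s\}}$. Then $|c_w|\ge L^{-2s}$. There are two cases.

- *Case $|w|<s$.* Maximality gives $|c_{uw}|\le|c_w|/L^2$ for every nonempty word $u$. Hence $|f_{c^w}|\ge L^{-2s}/2$ wherever $\Sigma\le L^2/2$.
- *Case $|w|\ge s$.* The word $w$ has a suffix $z$ of weight $s$ or $s+1$. Then $c^z\in\mathbb R^{\mathcal W_k}$ and $\|c^z\|_\infty\ge L^{-2s}$. Hence $|f_{c^z}|\ge\gamma L^{-2s}$ outside a set of measure $\beta$.

In both cases, $H_c\ge\frac12\gamma L^{-2s}M^{-(s+1)/2}$ outside a set of measure $\beta+\delta$. Lemma 3 then gives $|f_c|\ge2\gamma'$ outside a set of measure $\beta+5\delta$.

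Passing from a net point to a nearby vector changes $f_c$ by at most $e^{-L^3}\Sigma$. This is at most $\gamma'$ outside a set of measure $\delta$. ∎

### 3.3 Realization as Nash Equilibria

**Lemma 5.** *Let $N\ge1$, and let $U_0,U_1\in\mathbb R^{n\times n}$ have norm at most one. There is a game with $N$ single-input players and admissible costs, with an equilibrium $K$ satisfying the bounds of Assumption 1, such that*

$$F=U_0-3I,\qquad G=U_1 .$$

*Moreover, there is an absolute $\rho_0>0$ such that $\Theta(K')\ne\emptyset$ whenever $K'$ differs from $K$ in one player's gain, by at most $\rho_0$ in norm.*

**Proof.** Take a unit vector $b$, and set

$$B_i=b,\quad D_i=b/2,\quad K_i=b^\top(I+G/2),\quad A=F+\sum_jB_jK_j,\quad C=G+\sum_jD_jK_j .$$

The closed loop is mean-square stable because $F+F^\top+G^\top G\preceq-3I$. Equations (2) hold with $P_i=I$, $R_{ii}=1$, $R_{ij}=0$ for $j\neq i$, and

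$$Q_i=-F-F^\top-G^\top G-K_i^\top K_i\succeq\tfrac34I .$$

A change of one gain by at most $\rho_0$ changes $F$ and $G$ by $O(\rho_0)$. Denote the new quantities by primes, and set

$$p_i=(I+G'/2)^{-\top}K_i'^\top-b,\qquad P_i'=I+p_ib^\top+bp_i^\top-(b^\top p_i)bb^\top .$$

Then $\|p_i\|=O(\rho_0)$ and $P_i'b=b+p_i$. The second equation of (2) therefore holds with the same $R_{ij}$. The first equation defines $Q_i'$ with $\|Q_i'-Q_i\|=O(\rho_0)$. Stability and positivity persist for small $\rho_0$. ∎

### 3.4 The Optimal Excitation Level

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every game, w.h.p.,*

$$\log\frac1\lambda\ge\max\Big\{\frac{y^2}{2\log\varphi}-O(\Lambda),\ \frac{\Lambda}{\log\varphi}-O(\log n)\Big\}.$$

*(b) For all $n$ and $N$, there are a game, an equilibrium and an initial state, independent of $D$, such that w.h.p.*

$$\log\frac1\lambda\le\frac{y^2}{2\log\varphi}+O\big(y\sqrt\Lambda+\Lambda\big).$$

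*If $D\ge n^6$, the same equilibrium satisfies $\log(1/\lambda)\le\Lambda/\log\varphi+O(\log n)$ w.h.p.*

*(c) Fix $p\ge1$. Every closed loop with*

$$\sum_{|w|\le p\log n}\Pi_wx_0x_0^\top\Pi_w^\top\succeq n^{-p}I \tag{8}$$

*satisfies $\log(1/\lambda)=O(y\log n+\Lambda)$ w.h.p. Here the constants may also depend on $p$.*

**Proof.** In (a) and (b), let $L$ be the least integer with $n_L\ge n$. Then $L=\log n/\log\varphi+O(1)$ and $\log L!=\Lambda/\log\varphi+O(\log n)$.

*(Universal bound.)* Let $\ell\ge0$ be the largest integer with $2D\ell\varphi^\ell<n$. Then $\ell=O(\log n)$ and $\ell\log\varphi\ge y-O(\log\log n)$. Lemma 1(a) gives

$$\varepsilon_\ell^2\le\exp\Big(-\frac{y^2}{2\log\varphi}+O(\Lambda)\Big). \tag{9}$$

There is a unit vector $v\perp V_\ell$, and for it $v^\top x=v^\top r_\ell$. Thus $\lambda\le\|r_\ell\|_\mu^2$ and $\mathbb E\lambda\le\varepsilon_\ell^2$.

Since $n_{L-1}<n$, there is also a unit vector orthogonal to all $\Pi_wx_0$ with $|w|<L$. Lemma 1(b) gives $\mathbb E\lambda\le\kappa_1(4\kappa)^L/L!$. Markov's inequality, with a factor $n$, proves (a).

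*(Attainability.)* Let $\mathcal W\subset\mathcal W_L$ consist of the first $n$ words in order of nondecreasing weight. It contains every prefix of each of its words. Index the standard basis $\mathbf e_w$ of $\mathbb R^n$ by $\mathcal W$. For $a\in\{0,1\}$, define $U_a\mathbf e_w=\mathbf e_{wa}$ if $wa\in\mathcal W$, and $U_a\mathbf e_w=0$ otherwise. Apply Lemma 5 and take $x_0=\mathbf e_\emptyset$. The closed-loop state is

$$x_w(t)=e^{-3t}I_w(t),\qquad\text{so that}\qquad v^\top x=e^{-3t}f_v . \tag{10}$$

Put

$$b=\min\{L,1+\lfloor\log_\varphi D\rfloor\},\qquad m=L-b,\qquad s=\lceil\sqrt{L\log L}\,\rceil .$$

Then $m=y/\log\varphi+O(1)$. Choose levels $\ell_0=0<\ell_1=b<\dots<\ell_J=L$ whose increments $s_j=\ell_j-\ell_{j-1}$ equal $s$ for $j\ge2$, except that the last may be smaller. Then $J\le\min\{L,2+m/s\}$.

Starting from $(\gamma_0,\beta_0)=(1,0)$, apply Lemma 4 successively to $\mathcal S=\mathbb R^{\mathcal W_{\ell_j}}$. Since $D\ge\varphi^{b-1}$, the corresponding integers $M_j$ satisfy

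$$\log M_j\le(\ell_j-b)\log\varphi+O(\log L).$$

Moreover, $\sum_{j\ge2}s_j(\ell_j-b)\le(m^2+ms)/2$. Therefore

$$\log\frac1{\gamma_J^2}=\sum_{j=1}^J\big[(s_j+1)\log M_j+14L\log L\big]\le\frac{m^2}2\log\varphi+O(ms+s^2).$$

In particular, every $\gamma_j$ is at least $e^{-O(L^2)}$, as Lemma 4 requires. Also $\beta_J=6\delta J\le1/2$.

Thus $\mathbb R^{\mathcal W_L}$ is $(\gamma_J,1/2)$-excited with probability at least $1-O(1/L)-Le^{-L^3}$. By (10), $\lambda\ge e^{-6}\gamma_J^2/(2n)$. Since $s^2=O(\Lambda)$, this is the first claim of (b).

Now let $D\ge n^6$. Fix a unit vector $v$, and put $\theta=576^{-L}/(2\,L!)$ and $\pi_0=9^{-L}/8$. By Lemma 2 and Remez, $q_v\ge2\theta$ on at least half of $[0,1]$. At each such time, hypercontractivity and the Paley–Zygmund inequality give $\mathbb P(f_v^2\ge\theta)\ge9^{-L}/4$.

The fractions of time on which $f_v^2\ge\theta$ in the $D$ demonstrations are therefore independent $[0,1]$-valued variables with mean at least $\pi_0$. Chernoff's bound gives $\|f_v\|_\mu^2\ge\pi_0\theta/2$ with probability at least $1-e^{-\pi_0D/8}$.

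Because $9^L=O(n^{4.6})$, w.h.p. this holds at all points of an $e^{-L^3}$-net of the unit sphere of size $\exp(2L^3n)$. On $\mathcal E$, the approximation error in $\|f_v\|_\mu$ is at most $\sqrt Le^{-L^3}$, which is negligible. Hence $\lambda\ge e^{-O(L)}/L!$.

*(Reachable closed loops.)* Now take

$$L=2\lceil p\log n\rceil,\qquad M=\lceil L^5\max\{1,n/D\}\rceil,\qquad t_0=M^{-12}.$$

For $v\in\mathbb R^n$, define $c(v)_w=t_0^{|w|/2}v^\top\Pi_wx_0$ for $w\in\mathcal W_L$. With iterated integrals formed from the rescaled Wiener processes $t_0^{-1/2}\omega(t_0\,\cdot)$,

$$v^\top x(t_0t)=f_{c(v)}(t)+v^\top r^\circ_{L+1}(t_0t).$$

By (8), $\|c(v)\|_\infty\ge t_0^{L/4}e^{-O(L)}$ for every unit vector $v$.

Apply Lemma 4 to the $n$-dimensional space $\{c(v)\}$ with $k=0$ and $\ell=L$. Here $\gamma'\ge M^{-2L}$. Thus w.h.p., for all unit vectors $v$,

$$\|f_{c(v)}\|_\mu\ge M^{-5L}e^{-O(L)}\ge2M^{-6L}.$$

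By Lemma 1(b) and Markov's inequality, $\|r^\circ_{L+1}(t_0\,\cdot)\|_\mu\le M^{-6L}$ w.h.p. Using only the data on $[0,t_0]$, we obtain $\lambda\ge t_0M^{-12L}$. This proves (c). ∎

**Remark 2.** The proof of (a) also bounds the $k$-th largest eigenvalue of $\overline X$ by $\|r_\ell\|_\mu^2$ whenever $k>2D\ell\varphi^\ell$. The same decay in $k$ therefore holds in every state dimension.

The order $\log^2n$ is not peculiar to the construction in (b).

**Corollary 1.** *In Lemma 5, let $U_0,U_1$ be independent Haar orthogonal matrices, independent of the Wiener processes. Fix $\epsilon>0$. For $D\le n^{1-\epsilon}$, w.h.p. $\log(1/\lambda)$ lies between two positive constant multiples of $\log^2n$, where the constants depend only on $\epsilon$.*

**Proof.** Let $\Phi(X)=\frac12(U_0XU_0^\top+U_1XU_1^\top)$. We use the orthogonal case of [17]. On traceless matrices, the norm of any fixed polynomial in these two conjugations converges in probability to its norm in the regular representation of the free group on two generators.

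Haagerup's inequality [18] bounds the latter norm, for an element supported on words of length $k$, by $k+1$ times the $\ell^2$ norm of its coefficients. For $\Phi^6$ this gives $7/8$. Thus w.h.p. $\Phi^6$ contracts traceless matrices by a factor $0.9$ in the Frobenius norm.

Since $\Phi(I)=I$, it follows that $\Phi^k(x_0x_0^\top)\succeq I/(2n)$ for some $k=O(\log n)$. For each unit vector $v$, some product $U$ of $k$ factors from $\{U_0,U_1\}$ then has $|v^\top Ux_0|\ge(2n)^{-1/2}$. Expanding $U_0=F+3I$ gives a word with $|w|\le2k$ and $|v^\top\Pi_wx_0|\ge4^{-k}(2n)^{-1/2}$.

Hence (8) holds with an absolute $p$. Apply Theorem 1(a) and (c). ∎

### 3.5 Consequences for the Inverse Problem

A small $\lambda$ makes least squares sensitive to errors. A method that also uses the known dynamics might be expected to do better. The next result shows that, in the worst case, it faces the same obstruction.

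**Theorem 2.** *Let Assumption 1 hold for an equilibrium $K$, and let $D\le n$.*

*(a) Fix a player $i$, a unit input direction $\nu$, and $\rho\in(0,1]$. W.h.p. there is a unit vector $v$, depending on the Wiener paths, with the following property. Let $K'$ be obtained by replacing $K_i$ with $K_i+\rho\nu v^\top$. Then $\Theta(K')\cap\Theta(K)=\emptyset$, while the data generated by $K'$ from the same Wiener paths satisfy*

$$\|x'-x\|_\mu+\max_j\|u_j'-u_j\|_\mu\le\exp\Big(-\frac{y^2}{4\log\varphi}+O(\Lambda)\Big).$$

*(b) Let $\lambda>0$, and let the state and each control be measured with an error of $L^2(\mu)$ norm at most $\eta\le\sqrt\lambda/2$. The least-squares estimator of [1], applied to these measurements, satisfies*

$$\|\hat K_j-K_j\|\le2(1+\kappa)\eta/\sqrt\lambda .$$

**Proof.** *(Disjointness.)* Suppose that $K$ and $K'$ are equilibria for the same costs. They differ only in the gain of player $i$, so the two Nash inequalities give $P_i=P_i'$. Subtracting the second equations in (2) gives

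$$(R_{ii}+D_i^\top P_iD_i)(K_i'-K_i)=0 ,$$

which is impossible.

*(Closeness.)* Consider one demonstration and a deterministic unit vector $v$. Put $\xi=x'-x$, $f=v^\top x$, $b=\rho B_i\nu$ and $g=\rho D_i\nu$. Then

$$d\xi=(F'\xi-bf)\,dt+(G'\xi-gf)\,d\omega,\qquad \xi(0)=0,$$

with $\|F'\|,\|G'\|\le2\kappa$.

Let $\tau_0=0$, and let $\tau_{k+1}$ be the first time after $\tau_k$ at which $|\omega-\omega(\tau_k)|=1$. Set $\bar\omega=\omega-\omega(\tau_k)$ on $[\tau_k,\tau_{k+1})$, and let $\mathcal N=\#\{k\ge0:\tau_k<1\}$. For every $s>0$, we have $\mathbb P(\mathcal N>k)\le e^s(\mathbb Ee^{-s\tau_1})^k$. Hence $\mathcal N$ has all exponential moments.

On each of these intervals, Itô's formula gives

$$d\big(e^{-G'\bar\omega}\xi\big)=e^{-G'\bar\omega}\Big[\big((F'-\tfrac12G'^2)\xi+(G'g-b)f\big)dt-gf\,d\omega\Big].$$

Expand the exponential in the stochastic integral, and define

$$\Xi(v)=\int_0^1|v^\top x|\,dt+\sum_{j\ge0}\frac{(2\kappa)^j}{j!}\sup_{t\le1}\Big|v^\top\int_0^t\bar\omega^jx\,d\omega\Big| .$$

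Since $|\bar\omega|\le1$, Gronwall's inequality bounds $\|\xi\|$ on the $k$-th interval by a constant times $\|\xi(\tau_k)\|+\Xi(v)$. Iterating gives

$$\sup_{t\le1}\|\xi(t)\|\le\kappa_2^{\mathcal N}\,\Xi(v). \tag{11}$$

Both sides are almost surely continuous in $v$: the left side by (3), and the right side by uniform convergence of the series. Thus (11) holds almost surely for all unit vectors $v$ at once.

Take $\ell$ as in (9) and $v\perp V_\ell$. By the fact stated in Section 3.1, $x$ may be replaced by $r_\ell$ in $\Xi(v)$. Hence

$$\Xi(v)\le\Xi^*:=\int_0^1\|r_\ell\|\,dt+\sum_{j\ge0}\frac{(2\kappa)^j}{j!}\sup_{t\le1}\Big\|\int_0^t\bar\omega^jr_\ell\,d\omega\Big\| .$$

Doob's inequality gives $\|\Xi^*\|_2=O(\varepsilon_\ell)$. By Cauchy–Schwarz, $\mathbb E[\kappa_2^{\mathcal N}\Xi^*]=O(\varepsilon_\ell)$.

Sum over the $D\le n$ demonstrations and apply Markov's inequality. W.h.p., both $\|\xi\|_\mu$ and $\|r_\ell\|_\mu$ are $O(n^2\varepsilon_\ell)$. Finally, $u_j'-u_j=-K_j\xi$ for $j\ne i$, and $u_i'-u_i=-K_i'\xi-\rho\nu v^\top r_\ell$. Now (9) proves (a).

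*(Least squares.)* The measurements satisfy $\tilde u_j=-K_j\tilde x+\zeta_j$ with $\|\zeta_j\|_\mu\le(1+\kappa)\eta$. For every unit vector $v$, we have $\|v^\top\tilde x\|_\mu\ge\sqrt\lambda/2$. The least-squares solution operator therefore has norm at most $2/\sqrt\lambda$, which proves (b). ∎

**Remark 3.** Consider the game of Theorem 1(b) with $D\le n^{1-\epsilon}$, and take $\rho=\rho_0$. By Lemma 5, the profile $K'$ in Theorem 2(a) is itself an equilibrium of an admissible game with the same plant. The critical measurement error is thus

$$\exp\Big(-(1+o(1))\frac{\log^2(n/D)}{4\log\varphi}\Big).$$

Below this level, least squares recovers the gains. Above it, one record is consistent with two equilibria at distance $\rho_0$ whose solution sets are nonempty and disjoint. This is a worst-case statement, since the second equilibrium depends on the realized paths.

## 4. Analytical Example

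For $n=4$, the extremal equilibrium (10) has the state

$$x(t)=e^{-3t}\Big[\,1,\ \ \omega(t),\ \ t,\ \ \tfrac12(\omega(t)^2-t)\,\Big]^\top .$$

If $v^\top x$ vanishes on $[0,1]$, its quadratic variation gives $v_2+v_4\omega\equiv0$. Hence $v_2=v_4=0$, and then $v=0$. One demonstration therefore gives $\lambda>0$ almost surely.

Along the zero path, however, the second coordinate vanishes and $\lambda=0$. As in Remark 1, no deterministic $\alpha>0$ is valid almost surely. This does not affect the exact recovery in [1, Lemma 1], which needs only invertibility of $\overline X$.

For large $n$, Theorem 1 and Remark 1 give the following leading terms, with $1/(2\log\varphi)\approx1.039$.

| Data | Smallest achievable $\log(1/\lambda)$ |
|---|---|
| No noise, any $D$ | at least $2n\log n$ |
| Fixed $D$ | $1.039\,\log^2n$ |
| $D=n^\vartheta$ with $0<\vartheta<1$ | $1.039\,(1-\vartheta)^2\log^2n$ |
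| $D\ge n^6$ | $2.078\,\log n\,\log\log n$ |

## 5. Conclusion

We determined how strongly a scalar multiplicative noise can excite an LQ game with bounded coefficients, observed from one initial state over a fixed horizon. Noise improves the best excitation level from super-exponentially small to quasi-polynomially small, but never to a polynomial level. The golden ratio enters because a time integral has twice the weight of a Wiener integral.

Two constants remain undetermined. One is the leading constant for $D$ between $n^{1-o(1)}$ and $n^6$. The other is the constant for the random closed loops of Corollary 1.
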